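# Recursive Gradient Estimation with Coupled Chains: The Oracle Complexity of Marginal Likelihood Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding an $\varepsilon$-stationary point of $F(x)=-\log\int_{\mathbb R^d}e^{-U(x,y)}dy$, where $U$ is smooth, strongly convex in $y$, and possibly nonconvex in $x$. The algorithm can evaluate $U$ and $\nabla U$, but receives no samples. Examples include marginal likelihood estimation and entropy-regularized minimax optimization. Stochastic gradient descent needs $\mathcal O(d\varepsilon^{-4})$ samples, each of which must be produced by a Markov chain. We propose Recursive Estimation Along Coupled Hamiltonian chains (REACH), which needs $\mathcal O(\sqrt d\,\varepsilon^{-3})$ gradient evaluations to leading order, including the cost of sampling. We prove that this is optimal in both $d$ and $\varepsilon$, up to logarithmic factors, among all randomized algorithms when $d\gtrsim\log(1/\varepsilon)$. More generally, for a bounded condition number we show that the complexity in every dimension is $\tilde\Theta\big(\varepsilon^{-2}(\sqrt d/\varepsilon)^{d/(d+2)}\big)$.

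## 1 Introduction

Our subject is the optimization problem

$$
\min_{x\in\mathbb R^p}\ \Phi(x)\triangleq\varsigma F(x),\qquad F(x)\triangleq-\tau\log\int_{\mathbb R^d}e^{-U(x,y)/\tau}\,dy, \tag{1}
$$

where $\tau>0$ is a temperature, $\varsigma\in\{1,-1\}$ is a given sign, and $U$ is strongly convex in $y$. For $\varsigma=\tau=1$, this is maximum marginal likelihood estimation in a latent variable model with a log-concave posterior [1, 8, 11, 20]. For $\varsigma=-1$, it covers maximum likelihood for log-concave energy-based models. It is then also the nonconvex-strongly-concave minimax problem with objective $-U$, with the inner maximum replaced by a soft maximum.

The gradient $\nabla F(x)$ is the mean of $\nabla_xU(x,y)$ under $\pi_x\propto e^{-U(x,\cdot)/\tau}$. The usual approach therefore feeds Markov chain samples to stochastic gradient descent (SGD) [11, 19, 22]. The gradient noise has variance $\mathcal O(d)$, so SGD uses $\mathcal O(d\varepsilon^{-4})$ samples [15]. This count is then multiplied by the cost of a sample. In the other direction, the only lower bound we know is the $\Omega(\varepsilon^{-2})$ bound for problems with no variable $y$ [9]. To our knowledge, the optimal dependence has remained open for both $\varepsilon$ and $d$.

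We close this gap up to logarithmic factors. Our starting point is the algorithm SREDA of Luo, Ye, Huang and Zhang [21] for stochastic minimax problems. It limits the length of the outer steps and carries a recursive gradient estimator through a contracting inner loop. The estimator then pays only for how far the inner solution moves. In REACH, the inner loop is a contracting Markov chain, and chains at nearby values of $x$ share their randomness.

A new difficulty is that the chain must be discretized, and the discretization error does not shrink with the outer step. We handle it by running the recursion at all dyadic time scales and matching the accuracy of the chain to each scale. The total cost is $\mathcal O(\sqrt d\,\varepsilon^{-3})$, the same order as if exact coupled samples cost one query each.

We also prove a lower bound for all randomized algorithms, and give a second algorithm that matches it in low dimension. For fixed $d$, the optimal exponent of $1/\varepsilon$ is $3-2/(d+2)$. Integrating out a single coordinate therefore costs $\tilde\Theta(\varepsilon^{-7/3})$ queries, although optimizing it out costs $\mathcal O(\varepsilon^{-2})$. Table 1 compares the results.

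**Table 1.** Leading terms of the number of queries, for constant smoothness, condition number, temperature and initial gap. Here $\mathsf S\ge1$ is the cost of one accurate sample from $\pi_x$.

| Method | Nonconvex in $x$ | Jointly strongly convex | Reference |
|---|---|---|---|
| SGD with a sampler | $\tilde{\mathcal O}(\mathsf S d\varepsilon^{-4})$ | $\tilde{\mathcal O}(\mathsf S d\varepsilon^{-2})$ | [15] |
| Particle Langevin methods | – | $\mathrm{poly}(p,d)\,\tilde{\mathcal O}(\varepsilon^{-4})$ | [1, 8] |
| Kinetic particle methods | – | $\mathrm{poly}(p,d)\,\tilde{\mathcal O}(\varepsilon^{-3})$ | [24] |
| Earlier lower bound | $\Omega(\varepsilon^{-2})$ | – | [9] |
| REACH | $\mathcal O(\sqrt d\,\varepsilon^{-3})$ | – | Theorem 1 |
| Optimal complexity | $\tilde\Theta\big(\varepsilon^{-2}(\sqrt d/\varepsilon)^{\frac d{d+2}}\big)$ | $\tilde\Theta\big((\sqrt d/\varepsilon)^{\frac{2d}{d+2}}\big)$ | Theorems 2–4 |

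Section 2 fixes the setting and Section 3 discusses earlier work. Section 4 gives the algorithm and the theorems, Section 5 outlines their proofs, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Let $y^*(x)=\arg\min_yU(x,y)$. Our bounds involve the quantities

$$
\kappa=\frac\ell\mu,\qquad N=\frac{\ell\Delta}{\varepsilon^2},\qquad R=1+\frac{\sqrt{d\tau\ell}}{\varepsilon},\qquad R_d=R^{d/(d+2)},
$$

where $\ell,\mu,\Delta$ come from the following assumptions.

**Assumption 1.** The gradient $\nabla U$ is $\ell$-Lipschitz on $\mathbb R^p\times\mathbb R^d$.

**Assumption 2.** For every $x$, the function $U(x,\cdot)$ is $\mu$-strongly convex.

**Assumption 3.** The initial point satisfies $\Phi(x_0)-\inf\Phi\le\Delta$ and $\|y_0-y^*(x_0)\|\le R\varepsilon/\ell$.

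Gradient descent on $U(x_0,\cdot)$ finds such a $y_0$ at a cost logarithmic in the initial distance.

**Definition 1.** A *query* at $(x,y)$ returns $U(x,y)$ and $\nabla U(x,y)$. A randomized algorithm *solves* (1) if, for every $p$ and every instance satisfying the assumptions, it outputs $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|\le\varepsilon$. Its cost is its worst-case number of queries.

Replace $U$ by $U(ax,ay)/\tau$ with $a=\sqrt{\tau/\ell}$. This changes $(\ell,\tau,\varepsilon,\Delta)$ to $(1,1,\varepsilon/\sqrt{\tau\ell},\Delta/\tau)$ and preserves $\kappa$, $N$ and $R$. **We therefore assume $\ell=\tau=1$ from now on**, and put

$$
\rho=R\varepsilon=\sqrt d+\varepsilon,\qquad L=6\kappa .
$$

**Lemma 1.** Under Assumptions 1 and 2, the following hold.

(a) The map $y^*$ is $\kappa$-Lipschitz. The step $y\mapsto y-\nabla_yU(x,y)$ multiplies the distance to $y^*(x)$ by at most $1-1/\kappa$.

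(b) $\mathbb E_{\pi_x}\|y-y^*(x)\|^2\le\kappa d$ and $\mathbb E_{\pi_x}\|\nabla_yU(x,y)\|^2\le d$.

(c) $\nabla F(x)=\mathbb E_{\pi_x}\nabla_xU(x,y)$, and $\nabla F$ is $L$-Lipschitz.

## 3 Related Work

### 3.1 Optimization through Sampling

Stochastic approximation driven by Markov chains is analyzed in [11, 19, 22]. Particle methods [1, 8, 20, 24] evolve $x$ together with many copies of $y$, and their nonasymptotic guarantees use joint strong convexity or a related functional inequality.

The closest complexity result is due to Ge, Lee and Lu [14]. They estimate the normalizing constant of one log-concave density by multilevel Monte Carlo, and prove a lower bound using products of perturbed Gaussians. Problem (1) involves a whole family of integrals, at parameters that the algorithm chooses adaptively.

Our chain is assembled from known parts. The contraction of Hamiltonian Monte Carlo is due to Chen and Vempala [10]. The integrator of order $3/2$ is that of Bou-Rabee and Marsden [6], following the randomized midpoint method [26]. We include short proofs of the versions we need.

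### 3.2 Variance Reduction and Lower Bounds

Recursive estimators originate in SARAH [23] and SPIDER [13], and nested reference points appear in [28]. In policy optimization, they give $\mathcal O(\varepsilon^{-3})$ sample bounds when exact samples and likelihood ratios are supplied [27]. Our model supplies neither. We also use multilevel estimation of invariant measures [16] and mixed differences in two indices [17, 18]. Multilevel stochastic approximation is studied in [12].

Our lower bound builds on the chain of Carmon et al. [9] and the smooth switches of Arjevani et al. [2]. The noise in [2] is rare and large, whereas a Lipschitz function of a strongly log-concave vector has light tails. We instead hide a weak signal in many cells, as in Bakhvalov's bounds for integration [3], and use a product structure as in [14]. Dense weak signals have recently been used in lower bounds for finite sums [5].

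## 4 Algorithms and Main Results

### 4.1 Recursive Estimation Along Coupled Hamiltonian Chains

Algorithm 1 is the inner loop. At level $j$, it approximates an unbiased sample of $\nabla F(x)$ within $2^{-j}\rho$, using roughly $2^{2j/3}$ queries. The Gaussian momenta $\xi_1,\xi_2,\dots$ are read backwards, so chains of different lengths end with the same momenta.

> **Algorithm 1.** The chain $G_j(x)$, given $\bar y$ and $\xi_1,\xi_2,\dots$
>
> 1. Set $y=\bar y$ and $h=1/n_j$.
> 2. For $l=m_j,\dots,1$, set $w=\xi_l$ and repeat the following $n_j$ times:
>    - draw a fresh uniform $\theta\in[0,1]$ and set $w^+=w-h\nabla_yU(x,y+\theta hw)$;
>    - set $y\leftarrow y+h(w+w^+)/2$ and $w\leftarrow w^+$.
> 3. Output $G_j(x)=\nabla_xU(x,y)$.

Algorithm 2 estimates the change of the gradient between points at distance at most $2^{-i}\rho/L$. It starts at level $i$, where the discretization error is comparable to that change. For $i=0$, it estimates the gradient itself.

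> **Algorithm 2.** $\mathrm{Increment}(i,x,x')$
>
> 1. Write $D_j=G_j(x)-G_j(x')$ if $i\ge1$, and $D_j=G_j(x)$ if $i=0$.
> 2. Write $X_i=D_i$, and $X_j=D_j-D_{j-1}$ for $j>i$.
> 3. For $j=i,\dots,J$, average $b_j$ independent copies of $X_j$. Each copy draws its own i.i.d. momenta $\xi_l\sim\mathcal N(0,I_d)$ and shares them among its chains.
> 4. Output the sum of these averages.

Algorithm 3 takes normalized steps and restarts the estimator every $q$ iterations. We use the convention $v/\|v\|=0$ for $v=0$.

> **Algorithm 3.** REACH
>
> 1. Set $\bar y=y_0$.
> 2. For $k=0,\dots,K-1$:
>    - If $q$ divides $k$, apply $\bar y\leftarrow\bar y-\nabla_yU(x_k,\bar y)$ a total of $\lceil\kappa\rceil$ times, and set $v_k=\mathrm{Increment}(0,x_k,x_k)$.
>    - Otherwise, let $2^a$ be the largest power of two dividing $k$, and set $v_k=v_{k-2^a}+\mathrm{Increment}(J-a,x_k,x_{k-2^a})$.
>    - Set $x_{k+1}=x_k-\varsigma\eta\,v_k/\|v_k\|$.
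> 3. Output a uniformly random $\hat x\in\{x_0,\dots,x_{K-1}\}$.

### 4.2 Complexity Analysis

**Theorem 1.** Under Assumptions 1–3, choose

$$
J=\lceil\log_2(6R)\rceil,\quad q=2^J,\quad \delta=2^{-J}\rho,\quad \eta=\delta/L,\quad K=\lceil L\Delta/\delta^2\rceil,
$$

$$
n_j=\big\lceil(720\kappa2^j)^{2/3}\big\rceil,\quad m_j=\big\lceil10\kappa\log(6\kappa2^j)\big\rceil,\quad b_j=\big\lceil1440\kappa\,4^J2^{-7j/4}\big\rceil .
$$

Then REACH solves (1) with $\mathcal O(\kappa^4NR+\kappa^3R^2)$ queries. It uses only gradients of $U$.

The following lower bound allows function values and unlimited computation.

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let $d\ge1$, $\kappa\ge2$, $N\ge1$ and $N\ge CR_d\log(eNR)$. For either sign $\varsigma$, every randomized algorithm that solves (1) needs at least

$$
\frac{c\,NR_d}{\log^{7/2}(eNR)}
$$

queries.

The condition on $N$ holds for all small $\varepsilon$. If $d\ge\log R$, then $R_d\ge e^{-2}R$. In that case REACH is optimal for bounded $\kappa$, up to the logarithmic factor.

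### 4.3 Extensions to Low Dimension and Strong Convexity

When $d$ is small, tabulating $U$ on a net gives a useful control variate.

**Theorem 3.** Under Assumptions 1–3, for every $d\ge1$, problem (1) can be solved with $\mathcal O\big(\kappa^5\log^5(e\kappa R)\,(NR_d+R_d^2)\big)$ queries.

Under the conditions of Theorem 2 and for bounded $\kappa$, the complexity in the original units is therefore

$$
\tilde\Theta\left(\frac{\ell\Delta}{\varepsilon^2}\Big(1+\frac{\sqrt{d\tau\ell}}{\varepsilon}\Big)^{d/(d+2)}\right).
$$

The same tools settle the setting in which particle methods are usually analyzed.

**Theorem 4.** Keep Assumption 1. In place of Assumptions 2 and 3, suppose that $U$ is jointly $\mu$-strongly convex and that $(x_0,y_0)$ lies within $\rho$ of its minimizer. Then $(\kappa\log(e\kappa R))^{\mathcal O(1)}\cdot\mathcal O(R_d^2)$ queries suffice to obtain $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$. For $\kappa\ge2$, at least $\lfloor cR_d^2/\log^5(eR)\rfloor$ queries are necessary, where $c>0$ is absolute.

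Theorems 3 and 4 count queries only. Their algorithms also integrate and sample from an explicit surrogate density.

## 5 Sketch of Proofs

For Theorem 1, contraction gives an unbiased gradient $G(x)$ that is $L$-Lipschitz in $x$. Level $j$ approximates it within $2^{-j}\rho$, so every term $X_j$ has variance $\mathcal O(\kappa4^{-j}\rho^2)$. Level $j$ is used in only $2^j$ calls per period. For bounded $\kappa$, a period therefore costs at most a constant times

$$
\sum_j\underbrace{2^j}_{\text{calls}}\cdot\underbrace{R^22^{-7j/4}}_{\text{batch}}\cdot\underbrace{(j+1)2^{2j/3}}_{\text{chain}}=\mathcal O(R^2).
$$

This is the order of a single restart, and it pays for $\Theta(R)$ steps.

For Theorem 2, a stationary point must correlate with each of $T$ hidden sign vectors, which can only be found in order. Each sign is stored as a bias $\beta$ in a table of bumps on the latent space, so each vector takes $\Omega(\beta^{-2})$ queries. Smoothness permits $1/\beta=\tilde\Theta(R_d)$, and the initial gap permits $T=\tilde\Theta(N\beta)$.

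## 6 Conclusion

We have determined the query complexity of problem (1) in $\varepsilon$, $d$, $\tau$ and $\Delta$, up to logarithmic factors and powers of $\kappa$, in the regime of Theorem 2. In high dimension, a recursive estimator over coupled chains attains it, with no additional factor for sampling.

Several questions remain. We have not optimized the dependence on $\kappa$. The lower bounds use a large outer dimension $p$, and faster methods may exist when $p$ is small. It would also be useful to replace strong convexity in $y$ by a log-Sobolev inequality, under which our coupling need not contract.

## Broader Impact

This work is theoretical and reports no experiments. It identifies how much the training of log-concave latent variable models can be accelerated without further structure.

# Supplementary Materials

Appendix A collects basic tools and Appendix B analyzes the chains. Appendices C–F prove Theorems 1–4. Throughout, $C$ denotes an absolute constant whose value may change. Symbols introduced within an appendix are local to it unless we refer back to them.

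## A Technical Tools

**Proof of Lemma 1.** Strong convexity gives

$$
\mu\|y^*(x)-y^*(x')\|\le\|\nabla_yU(x,y^*(x'))\|\le\|x-x'\|.
$$

The step in (a) is the gradient of the convex, $(1-\mu)$-smooth function $\|y\|^2/2-U(x,y)$, and it fixes $y^*(x)$. This proves (a).

Integration by parts gives $\mathbb E_{\pi_x}\langle\nabla_yU,y-y^*(x)\rangle=d$. The integrand is at least $\mu\|y-y^*(x)\|^2$ by strong convexity, and at least $\|\nabla_yU\|^2$ by cocoercivity. This proves (b).

The formula in (c) follows by differentiating under the integral, since the tails are Gaussian locally uniformly in $x$. The Lipschitz bound follows from Lemma 4, whose proof does not use it. ∎

The parameters of Theorem 1 satisfy $\varepsilon/12<\delta\le\varepsilon/6$.

**Lemma 2.** Take $\delta,\eta,K$ as in Theorem 1, and let $x_{k+1}=x_k-\varsigma\eta v_k/\|v_k\|$. If $\mathbb E\|v_k-\nabla F(x_k)\|\le2\delta$ for all $k<K$, then $\mathbb E\|\nabla\Phi(\hat x)\|\le\varepsilon$.

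*Proof.* Any vectors $g,v$ satisfy $\langle g,v/\|v\|\rangle\ge\|g\|-2\|v-g\|$. By smoothness,

$$
\Phi(x_{k+1})\le\Phi(x_k)-\eta\|\nabla\Phi(x_k)\|+2\eta\|v_k-\nabla F(x_k)\|+L\eta^2/2 .
$$

Summing gives $\mathbb E\|\nabla\Phi(\hat x)\|\le\Delta/(\eta K)+4\delta+\delta/2\le6\delta$. ∎

## B Properties of the Coupled Chains

Let $H_x(y,\xi)$ be the position at time $1$ of the solution of $\ddot y=-\nabla_yU(x,y)$ with initial position $y$ and velocity $\xi$. The flow preserves volume and energy. Hence $H_x(\cdot,\xi)$ preserves $\pi_x$ when $\xi\sim\mathcal N(0,I_d)$ is independent of its argument [7].

**Lemma 3.** $\|H_x(y,\xi)-H_{x'}(y',\xi)\|\le\big(1-\frac1{5\kappa}\big)\|y-y'\|+\|x-x'\|$.

*Proof.* First let $x=x'$. Let $z(t)$ be the difference of the two trajectories, and put $g=-\ddot z$. Then $\dot z(0)=0$ and $\langle g,z\rangle\ge\max\{\|g\|^2,\mu\|z\|^2\}$.

Put $\Psi(t)=\int_0^t\langle g,z\rangle$, which is nondecreasing. Cauchy–Schwarz gives $\|\dot z(t)\|^2\le t\Psi(t)$. Thus for $t\le1$,

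$$
\frac{d}{dt}\|z\|^2=2\int_0^t\|\dot z\|^2-2\Psi(t)\le(t^2-2)\Psi(t)\le-\Psi(t).
$$

So $\|z\|$ is nonincreasing, which gives $\Psi(t)\ge\mu t\|z(t)\|^2$. Integrating, we get $\|z(1)\|\le e^{-\mu/4}\|z(0)\|\le(1-\mu/5)\|z(0)\|$.

Next let $y=y'$. Then $z(0)=\dot z(0)=0$ and $\|\ddot z\|\le\|z\|+\|x-x'\|$. On $[0,1]$ this gives $\max\|z\|\le\frac12(\max\|z\|+\|x-x'\|)$, so $\|z(1)\|\le\|x-x'\|$. The triangle inequality combines the two cases. ∎

**Lemma 4.** The limit $Y(x)=\lim_{m\to\infty}H_x(\cdot,\xi_1)\circ\dots\circ H_x(\cdot,\xi_m)(y)$ exists in $L^2$, does not depend on $y$, and has law $\pi_x$. The vector $G(x)=\nabla_xU(x,Y(x))$ satisfies

$$
\mathbb EG(x)=\nabla F(x),\qquad\|G(x)-G(x')\|_{L^2}\le L\|x-x'\|.
$$

*Proof.* Apply the composition to an independent $Z\sim\pi_x$. Every term then has law $\pi_x$. By Lemmas 3 and 1(b), consecutive terms are within $2\sqrt{\kappa d}\,(1-\frac1{5\kappa})^m$ in $L^2$, so the sequence converges. By contraction, replacing $Z$ by a fixed $y$ does not change the limit.

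Starting the chains for $x$ and $x'$ at the same point and summing Lemma 3 gives $\|Y(x)-Y(x')\|_{L^2}\le5\kappa\|x-x'\|$. Assumption 1 finishes the proof. ∎

Let $\hat H_x(y,\xi)$ be the result of the $n$ inner repetitions of Algorithm 1, with $h=1/n$.

**Lemma 5.** For $n\ge2$ and fixed $y,\xi$,

$$
\|\hat H_x(y,\xi)-H_x(y,\xi)\|_{L^2}\le18n^{-3/2}\big(\|\nabla_yU(x,y)\|+\|\xi\|\big).
$$

*Proof.* Let $y(t)$ be the exact trajectory. Put $a(t)=\nabla_yU(x,y(t))$ and $\Gamma=3(\|a(0)\|+\|\xi\|)$. On $[0,1]$ we have $\max\|a\|\le\|a(0)\|+\|\xi\|+\frac12\max\|a\|$. It follows that $\|a\|\le\Gamma$ and $\|\dot y\|\le\Gamma$, so $a$ is $\Gamma$-Lipschitz.

Let $(y_i,w_i)$ be the numerical iterates and put $E=\max_{i\le n}\|w_i-\dot y(ih)\|_{L^2}$. The error bound for the trapezoidal rule gives

$$
\|y_i-y(ih)\|_{L^2}\le ihE+\Gamma h^2/12. \tag{2}
$$

With a Taylor expansion of $y(t)$ at $ih$, this yields

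$$
\|\nabla_yU(x,y_i+\theta_ihw_i)-a((i+\theta_i)h)\|_{L^2}\le(i+1)hE+7\Gamma h^2/12 .
$$

The vectors $ha((i+\theta_i)h)-\int_{ih}^{(i+1)h}a$ are independent, centered, and bounded by $\Gamma h^2$. Their partial sums have $L^2$ norm at most $\Gamma h^{3/2}$. Summing the velocity updates, we obtain

$$
E\le\frac{1+h}{2}E+\frac{7\Gamma h^2}{12}+\Gamma h^{3/2}.
$$

Since $h\le1/2$, we get $E\le5.7\,\Gamma h^{3/2}$. Now (2) bounds the final error by $6\Gamma h^{3/2}$. ∎

**Lemma 6.** If $\|\bar y-y^*(x)\|\le2\rho$, then $\|G_j(x)-G(x)\|_{L^2}\le2^{-j}\rho$.

*Proof.* The point $Y(x)$ results from $m_j$ exact steps with momenta $\xi_{m_j},\dots,\xi_1$. These steps start from the limit built from $\xi_{m_j+1},\xi_{m_j+2},\dots$, and every state along the way has law $\pi_x$.

Let $e_l$ be the $L^2$ distance between this chain and the numerical chain after $l$ steps. Then $e_0\le2\rho+\sqrt{\kappa d}\le3\kappa\rho$. Lemmas 1(b), 3 and 5 give

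$$
e_{l+1}\le\Big(1-\frac1{5\kappa}\Big)e_l+\frac{2^{-j}}{40\kappa}\big(e_l+2\sqrt d\big)\le\Big(1-\frac1{10\kappa}\Big)e_l+\frac{2^{-j}\rho}{20\kappa}.
$$

Hence $e_{m_j}\le3\kappa\rho\exp(-m_j/(10\kappa))+2^{-j}\rho/2\le2^{-j}\rho$. Assumption 1 transfers this bound to the gradients. ∎

## C The Proof of Theorem 1

**Lemma 7.** In Algorithm 3, $\mathbb E\|v_k-\nabla F(x_k)\|\le2\delta$ for every $k$.

*Proof.* During a period, $x$ moves by at most $q\eta=\rho/L$, so $y^*(x)$ moves by at most $\rho/6$. The update of $\bar y$ reduces its error by a factor of at least $e$. By induction, $\|\bar y-y^*(x_k)\|$ is at most $\rho$ after each such update, and at most $2\rho$ at all times. So Lemma 6 always applies.

Condition on the past at a call of Algorithm 2 with index $i$. There are three kinds of terms.

- If $i\ge1$, the two points are within $2^{J-i}\eta=2^{-i}\rho/L$. Lemmas 4 and 6 give $\|X_i\|_{L^2}\le3\cdot2^{-i}\rho$.
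- If $i=0$, then $\|X_0-\nabla_xU(x,y^*(x))\|_{L^2}\le\rho+\sqrt{\kappa d}\le2\sqrt\kappa\rho$.
- If $j>i$, Lemma 6 gives $\|X_j\|_{L^2}\le6\cdot2^{-j}\rho$.

In every case, $X_j$ has variance at most $36\kappa4^{-j}\rho^2$. By the choice of $b_j$, the call has variance at most $\frac{\delta^2}{40}\sum_{j\ge i}2^{-j/4}$.

Let $\bar g(x)=\mathbb EG_J(x)$, with the $\bar y$ of the current period held fixed. The conditional mean of a call is $\bar g(x)-\bar g(x')$ if $i\ge1$, and $\bar g(x)$ if $i=0$.

Unrolling the recursion writes $v_k$ as the restart call plus one call for each nonzero binary digit of $k\bmod q$. These calls have distinct indices $i$, and their conditional means telescope to $\bar g(x_k)$. Their errors are martingale differences, so

$$
\mathbb E\|v_k-\bar g(x_k)\|^2\le\frac{\delta^2}{40}\sum_{j\ge0}(j+1)2^{-j/4}=\frac{\delta^2}{40(1-2^{-1/4})^2}\le\delta^2 .
$$

Finally, $\|\bar g(x_k)-\nabla F(x_k)\|\le\delta$ by Lemma 6. ∎

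**Proof of Theorem 1.** Correctness follows from Lemmas 2 and 7. A period contains one call of index $0$ and at most $2^{i-1}$ calls of each index $i\ge1$. Level $j$ therefore occurs in at most $2^j$ calls. Each copy of $X_j$ runs at most four chains, so a period costs at most

$$
\lceil\kappa\rceil+\sum_{j=0}^J2^j\,b_j\cdot4(m_jn_j+1)=\mathcal O\Big(\kappa^{8/3}\log(2\kappa)\,4^J\sum_{j\ge0}(j+1)2^{-j/12}\Big)=\mathcal O(\kappa^3R^2).
$$

There are $\lceil K/q\rceil=\mathcal O(1+\kappa N/R)$ periods. ∎

## D The Proof of Theorem 2

### D.1 The Construction

The parameters are positive integers $k\le d$, $r$ and $T$, and a number $\beta\le1/128$ whose inverse is a power of two. Let $\nu$ be the smallest power of two with $n\triangleq\nu^k\ge4\beta^{-2}$. Put

$$
m=\lfloor d/k\rfloor,\qquad M=mr,\qquad\omega=k^{3/2}\nu .
$$

Choose disjoint blocks $y^{(1)},\dots,y^{(m)}$ of $y$, each with $k$ coordinates. Partition $\{1,\dots,M\}$ into sets $I_1,\dots,I_m$ of size $r$.

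**Hidden data.** There are $T$ independent *links*. Link $t$ consists of a uniform vector $b_t\in\{\pm1\}^M$ and tables $S_{t,1},\dots,S_{t,M}\in\{\pm1\}^n$. Given $b_t$, the tables are independent, and $S_{t,a}$ is uniform among the tables with average exactly $\beta b_{t,a}$. Such tables exist because $n(1+\beta)/2$ is an integer.

**Bumps.** Let $Q$ be the distribution function of $\mathcal N(0,4/3)$. Take a smooth $1$-periodic function $\varphi:\mathbb R\to[0,1]$ that vanishes near the integers, equals $1$ at distance at least $1/(4k)$ from them, and satisfies $|\varphi'|\le Ck$ and $|\varphi''|\le Ck^2$. For $w\in\mathbb R^k$, put $B(w)=\prod_l\varphi(\nu Q(w_l))$. Then

$$
\|\nabla B\|\le C\omega,\qquad\|\nabla^2B\|\le C\omega^2 .
$$

The integer parts of the numbers $\nu Q(w_l)$ divide $\mathbb R^k$ into $n$ cells. The integral of $B$ over any cell, against $\mathcal N(0,\frac43I_k)$, is $\alpha/n$, where $\alpha=(\int_0^1\varphi)^k\in[\frac12,1]$. Define

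$$
\phi_{t,a}(w)=B(w)\,S_{t,a}(\mathrm{cell}(w)).
$$

This function is smooth and obeys the same derivative bounds as $B$. Its Gaussian mean is $\alpha\beta b_{t,a}$.

**The chain.** Let $p=TM$ and $z=\omega x=(z_{t,a})$. Put

$$
u_0=1,\qquad u_t=\frac1M\sum_{a=1}^Mb_{t,a}\tanh z_{t,a}.
$$

Fix smooth nondecreasing functions $\chi,g:\mathbb R\to[0,1]$. The function $\chi$ is $0$ on $(-\infty,0.1]$ and $1$ on $[0.15,\infty)$. The function $g$ is $0$ on $(-\infty,0.2]$ and $1$ on $[0.3,\infty)$. Define

$$
W=\frac{\|z\|^2}2-M\sum_{t=1}^Tg(u_{t-1})(1+u_t),\qquad \gamma_t=g(u_{t-1})\Big(1-g\Big(\sum_{s=t}^T\chi(u_s)\Big)\Big),
$$

$$
P_i=\sum_{t=1}^T\gamma_t\sum_{a\in I_i}\phi_{t,a}(y^{(i)})\tanh z_{t,a}.
$$

For a small absolute constant $c_0\le1/2$, put $A=c_0/(r\omega^2)$ and $\iota=A\alpha\beta$. The instance is

$$
U(x,y)=\frac38\|y\|^2+\varsigma\iota\Big(W+M\sum_{t=1}^T\gamma_tu_t\Big)-\sum_{i=1}^m\log(1+\varsigma AP_i). \tag{3}
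$$

It is well defined because $|AP_i|\le Ar\le1/2$, as (4) below shows. We take $x_0=0$ and $y_0=0=y^*(0)$.

### D.2 Properties of the Instance

Near any point, at most one $\gamma_t$ is not identically zero. To see this, let $s\ge0$ be the largest index with $u_s>0.17$. For $t\le s$, the second factor of $\gamma_t$ vanishes nearby. For $t>s+1$, the first factor does. Consequently,

$$
0\le\textstyle\sum_t\gamma_t\le1,\qquad|P_i|\le r. \tag{4}
$$

**Lemma 8.** If $c_0$ is small enough, the Hessian of $U-\frac38\|y\|^2$ has norm at most $1/4$. Hence Assumptions 1 and 2 hold with $\ell=1$ and $\mu=1/2$.

*Proof.* Since $\chi\ge0$ has a bounded second derivative, $\chi'^2\le C\chi$. Wherever $\gamma_t$ is not locally zero, we have $\sum_{s\ge t}\chi(u_s)\le0.3$, and so $\sum_{s\ge t}\chi'(u_s)^2\le C$. Thus the gradient and Hessian of $\gamma_t$ with respect to $u$ have norm at most $C$.

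Let $\mathrm D$ denote differentiation along a unit direction in the variables $(z,\omega y)$. The $u_t$ depend on disjoint coordinates, so $\sum_t|\mathrm Du_t|^2\le1/M$ and $\sum_t|\mathrm D^2u_t|\le1/M$. Therefore

$$
|\mathrm D\gamma_t|\le CM^{-1/2},\qquad|\mathrm D^2\gamma_t|\le C/M. \tag{5}
$$

As a function of $u$, the sum $\sum_tg(u_{t-1})(1+u_t)$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. The sum $\sum_t\gamma_tu_t$ locally has at most one term. Hence $|\mathrm D^2(W+M\sum_t\gamma_tu_t)|\le C$.

Let $t$ be the locally active index, if there is one. Let $e_i$ be the norm of the part of the direction that lies in $(z_{t,a})_{a\in I_i}$ and $\omega y^{(i)}$. Then $\sum_ie_i^2\le1$. The product rule and (5) give

$$
|\mathrm DP_i|\le Cr(M^{-1/2}+e_i),\qquad|\mathrm D^2P_i|\le Cr(M^{-1/2}+e_i)^2 .
$$

Since $\sum_i(M^{-1/2}+e_i)^2\le4$, the last sum in (3) has second derivative at most $C(Ar+A^2r^2)$ in absolute value. In the variables $(x,y)$, the total bound is $C\omega^2(\iota+Ar)\le Cc_0$. ∎

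**Lemma 9.** If $c_0$ is small enough, then $\Phi(0)-\inf\Phi\le3\iota MT$. Moreover, $\|\nabla\Phi(x)\|\ge\iota\omega\sqrt M/20$ whenever $u_T<0.3$.

*Proof.* Put $\bar P_i=\sum_t\gamma_t\sum_{a\in I_i}b_{t,a}\tanh z_{t,a}$. Then $|\bar P_i|\le r$ and $\sum_i\bar P_i=M\sum_t\gamma_tu_t$. The integral of $e^{-U}$ factors over the blocks, and the Gaussian mean of $1+\varsigma AP_i$ is $1+\varsigma\iota\bar P_i$. Hence

$$
\Phi=\text{const}+\iota W+\varsigma\mathcal E,\qquad\mathcal E=\sum_i\big(\varsigma\iota\bar P_i-\log(1+\varsigma\iota\bar P_i)\big).
$$

For $|s|\le1/2$, the function $s-\log(1+s)$ lies in $[0,s^2]$ and has derivative at most $2|s|$ in absolute value. By (5) and Cauchy–Schwarz, $\sum_i|\mathrm D\bar P_i|\le C\sqrt M$. Since $\iota r\le c_0$, we get

$$
0\le\mathcal E\le c_0\iota M,\qquad\|\nabla_z\mathcal E\|\le Cc_0\iota\sqrt M .
$$

The first claim now follows from $W(0)\le0$ and $W\ge-2MT$.

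For the second claim, let $t$ be the first index with $u_t<0.3$, and put $\zeta_a=b_{t,a}z_{t,a}$. We have $g(u_{t-1})=1$. If $t<T$, we also have $g'(u_t)(1+u_{t+1})\ge0$. Therefore

$$
-b_{t,a}\frac{\partial W}{\partial z_{t,a}}\ge\operatorname{sech}^2\zeta_a-\zeta_a .
$$

The right side is at least $1/4$ when $\zeta_a\le1/2$. At least $M/10$ coordinates satisfy this condition, since otherwise $u_t\ge0.9\tanh(1/2)-0.1>0.3$. Thus $\|\nabla_zW\|\ge\sqrt M/13$, and the claim follows for small $c_0$. ∎

### D.3 The Cost of Finding the Links

Put $n_0=\lfloor\beta^{-2}/1200\rfloor\ge13$. Consider the following game on one link $(b,S)$. In each of $n_0$ rounds, a player adaptively reads at most one entry of each table and then names a vector $v\in[-1,1]^M$. The player wins if some named vector has $\langle b,v\rangle\ge M/10$.

**Lemma 10.** If $M\ge800\log(1/\beta)$, every player wins with probability at most $1/32$.

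*Proof.* We may assume that the player is deterministic. Let $\mathbb P_0$ be the law under which $b$ is uniform and the tables are independent, uniform among tables with average zero, and independent of $b$. Hoeffding's inequality gives $\mathbb P_0(\text{win})\le n_0e^{-M/200}$.

Suppose that $j\le n_0\le n/4$ entries of table $a$ have been read, and that $j_+$ of them equal $1$. Under $\mathbb P_0$, a new entry equals $1$ with conditional probability

$$
p_0=\frac{n/2-j_+}{n-j}\in\Big[\frac14,\frac34\Big].
$$

Under the true law, given $b$, this probability differs from $p_0$ by $\beta n/(2(n-j))\le2\beta/3$. The likelihood ratio of the new entry therefore has conditional second moment at most $1+\frac{4\beta^2/9}{3/16}\le1+3\beta^2$ under $\mathbb P_0$.

The likelihood ratio of $b$ together with the whole transcript thus has second moment at most $e^{3\beta^2Mn_0}\le e^{M/400}$. By Cauchy–Schwarz,

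$$
\mathbb P(\text{win})^2\le n_0e^{-M/400}\le n_0\beta^2\le1/1200. \qquad ∎
$$

**Lemma 11.** Suppose that $M\ge800\log(1/\beta)$ and $T^2n_0e^{-M/200}\le1/16$. If an algorithm makes at most $Tn_0/4$ queries, its output has $u_T<0.1$ with probability at least $7/8$.

*Proof.* Fix the algorithm's random seed and count its output as a last query. There are then at most $Tn_0/2$ queries.

For $1\le t\le T+1$, let $U^{(t)}$ be (3) with $g(u_s)$ and $\chi(u_s)$ replaced by zero for all $s\ge t$. It has two properties.

- If $u_s<0.1$ for all $s\ge t$, then $U^{(t)}=U$ near the point.
- A query to $U^{(t)}$ can be answered from links $1,\dots,t-1$ and one entry of each table of link $t$. Indeed, in $U^{(t)}$ we have $\gamma_t=g(u_{t-1})$, so the terms containing $u_t$ cancel. All terms containing later links vanish.

Run the algorithm against a simulated oracle with a counter $t$, initially $1$. When a query has $t\le T$ and $u_t\ge0.1$, increase the counter by one. Then answer using $U^{(t)}$ for the current counter.

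Call a query *lucky* if $u_s\ge0.1$ for some $s$ larger than the counter before its update. For fixed $s$, all queries issued while the counter is below $s$ are determined by links $1,\dots,s-1$. By Hoeffding's inequality and a union bound, some query is lucky with probability at most $T^2n_0e^{-M/200}\le1/16$. If no query is lucky, the simulated and true interactions coincide.

Call link $t$ *fast* if the counter reaches $t$ and then leaves it within $n_0$ further queries. Condition on the earlier links. Until the counter leaves $t$, the simulation is a strategy in the game of Lemma 10, with named vectors $(\tanh z_{t,a})_a$. So each link is fast with probability at most $1/32$.

If the counter reaches $T+1$, at least $T/2$ links are fast. By Markov's inequality, this has probability at most $1/16$. If it does not happen and no query is lucky, the last query has $u_T<0.1$. ∎

### D.4 Choice of Parameters

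**Proof of Theorem 2.** For a small absolute constant $c_1\le1$, put

$$
\Lambda=\log(eNR),\quad r=\lceil800\Lambda\rceil,\quad k=\min\{d,\lceil\log(eR)\rceil\},\quad X=\frac{c_1R}{k^2\sqrt r}.
$$

Either $k=d$ or $R^{2/(k+2)}\le e^2$. In both cases $R^{k/(k+2)}\ge e^{-2}R_d$, and so

$$
R_d\ge X^{k/(k+2)}=\Omega(R_d/\Lambda^{5/2}). \tag{6}
$$

Suppose first that $X^{k/(k+2)}<128$. By (6), it suffices to prove a lower bound of $\Omega(N)$. Carmon et al. [9] show that a randomized algorithm needs $\Omega(\Delta/\varepsilon^2)$ value and gradient queries to find a $4\varepsilon$-stationary point, with probability more than $1/2$, of a $1$-smooth function $f$ with initial gap $\Delta$. Apply this to $U=\varsigma f(x)+\|y\|^2/2$ and use Markov's inequality.

Otherwise, let $1/\beta$ be the largest power of two that is at most $X^{k/(k+2)}$. Then $R\ge2$, and

$$
\frac X8\le\beta^{-1-2/k}\le X,\quad \beta^{-2/k}\le\nu\le8\beta^{-2/k},\quad\frac d{2k}\le m\le\frac dk,\quad\frac{R\varepsilon}2\le\sqrt d\le R\varepsilon .
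$$

These inequalities give

$$
\iota\omega\sqrt M=\frac{c_0\alpha\beta\sqrt{m/r}}{k^{3/2}\nu}=\Theta\Big(\frac{c_0\varepsilon}{c_1}\Big),
$$

with implied constants independent of $c_0$ and $c_1$. Fix $c_1$ so that $40\varepsilon\le\iota\omega\sqrt M\le C\varepsilon$.

Since $\iota\omega^2=c_0\alpha\beta/r$, we get $\iota M=\Theta(\varepsilon^2r/\beta)$ and $\iota M\ge\varepsilon^2$. Take $T=\lfloor\Delta/(3\iota M)\rfloor$. The hypothesis on $N$ and (6) give $1\le T\le N$ and $T=\Theta(N\beta/r)$.

By Lemmas 8 and 9, every realization of (3) satisfies Assumptions 1–3. Lemma 11 applies because $M\ge800\Lambda$, $1/\beta\le R$ and $T^2n_0\le N^2R^2$. Hence an algorithm with at most $Tn_0/4$ queries has $\|\nabla\Phi(\hat x)\|\ge2\varepsilon$ with probability at least $7/8$. On some realization, it therefore has $\mathbb E\|\nabla\Phi(\hat x)\|>\varepsilon$. Finally, by (6),

$$
Tn_0=\Omega\big(N/(r\beta)\big)=\Omega\big(NR_d/\Lambda^{7/2}\big). \qquad ∎
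$$

## E The Proof of Theorem 3

Put $\Lambda=\log(e\kappa R)$. If $R^{2/(d+2)}\le9600\kappa\Lambda^2$, then $R\le9600\kappa\Lambda^2R_d$, and Theorem 1 gives the result. Assume the opposite. Then $d<2\Lambda$ and $R>2$, so $\rho^2\le4d\le8\Lambda$. Put

$$
M=10\rho\sqrt{\kappa\Lambda},\qquad w=3MR^{-2/(d+2)},\qquad q=\lceil R_d\rceil .
$$

These satisfy $M^2\le800\kappa\Lambda^2$, $wM\le1/4$ and $w\le1\le M$.

We keep $\delta,\eta,K$, the normalized steps, and the update of $\bar y$ every $q$ iterations. Only the estimator changes. Let $\bar x$ be the first point of a period. Since $q\eta\le\min\{w,\rho/L\}$, every point $x$ of the period has $\|x-\bar x\|\le w$ and $\|\bar y-y^*(x)\|\le2\rho$.

**The surrogate.** Let $\mathcal K$ be the ball of radius $M$ around $\bar y$. Query $U(\bar x,\cdot)$ at $\bar y$ and on a $w$-net of $\mathcal K$ with at most $(3M/w)^d=R_d^2$ points. Let $[y]$ be the net point nearest to $y$, and put

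$$
V(y)=U(\bar x,[y])+\langle\nabla_yU(\bar x,[y]),y-[y]\rangle .
$$

Let $\nu$ be the probability measure on $\mathcal K$ proportional to $e^{-V}$. With $g_0=\nabla_xU(\bar x,\bar y)$, define

$$
a(x,y)=\nabla_xU(x,y)-g_0,\qquad\lambda(x,y)=\exp\big(V(y)-U(x,y)+\langle g_0,x-\bar x\rangle\big),
$$

$$
h(x,y)=\lambda(x,y)\,\big(M,a(x,y)\big),\qquad\tilde h(y)=\big(M,a(\bar x,[y])\big).
$$

Sampling from $\nu$ and computing $\mathbb E_\nu\tilde h$ need no further queries.

For $y\in\mathcal K$ and $\|x-\bar x\|\le w$, smoothness gives $\|a\|\le2M$ and $|\log\lambda|\le wM+w^2\le2wM\le1/2$. So $\lambda\in[1/2,2]$ and $|\lambda-1|\le4wM$. Also $\nabla_x\lambda=-\lambda a$. On this region, it follows that

$$
\|h(\bar x,y)-\tilde h(y)\|\le14M^2w,\qquad\|h(x,y)-h(x',y)\|\le14M^2\|x-x'\|. \tag{7}
$$

**The estimator.** Write $\mathbb E_\nu h(x,\cdot)=(Z,A)\in\mathbb R\times\mathbb R^p$. Then

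$$
Z\ge M/2,\qquad MA/Z=\mathbb E_{\pi_x}[a\mid\mathcal K],\qquad\|A\|/Z\le2 .
$$

At $\bar x$, estimate $(Z,A)$ by $\mathbb E_\nu\tilde h$ plus the average of $h(\bar x,y)-\tilde h(y)$ over $b$ samples from $\nu$. At each later step, add the average of $h(x_k,y)-h(x_{k-1},y)$ over $b'$ fresh samples. We choose

$$
b=\lceil2(70M^2w/\delta)^2\rceil,\qquad b'=\lceil2q(70M^2/L)^2\rceil .
$$

The errors are martingale differences. By (7), the estimate $(\hat Z,\hat A)$ has mean squared error at most

$$
(14M^2)^2\big(w^2/b+q\eta^2/b'\big)\le(\delta/5)^2 .
$$

Set $v_k=g_0+M\hat A/\max\{\hat Z,M/2\}$. Then

$$
\|v_k-g_0-MA/Z\|\le2\big(\|\hat A-A\|+2|\hat Z-Z|\big)\le5\|(\hat Z,\hat A)-(Z,A)\|,
$$

and the right side has mean at most $\delta$.

**Truncation.** Under a $\mu$-strongly log-concave measure, a $1$-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-\mu t^2/2}$ [4]. Apply this to $\|y-y^*(x)\|$ with $t=M-2\rho-\sqrt{\kappa d}\ge7\sqrt{\kappa\Lambda}$. We get $\pi_x(\mathcal K^c)\le e^{-24\Lambda}$.

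By Lemma 1(b), $\|a\|_{L^2(\pi_x)}\le2M$. Cauchy–Schwarz now gives

$$
\big\|\mathbb E_{\pi_x}a-\mathbb E_{\pi_x}[a\mid\mathcal K]\big\|=\big\|\mathbb E_{\pi_x}\big[(a-\mathbb E_{\pi_x}[a\mid\mathcal K])\mathbf 1_{\mathcal K^c}\big]\big\|\le4Me^{-12\Lambda}\le40\varepsilon e^{-10\Lambda}\le\delta .
$$

Thus $\mathbb E\|v_k-\nabla F(x_k)\|\le2\delta$, and Lemma 2 proves correctness.

**Cost.** We have $w/\delta\le360\sqrt{\kappa\Lambda}\,R_d$. A period therefore uses $\mathcal O(\kappa+R_d^2+b+qb')=\mathcal O(\kappa^3\Lambda^5R_d^2)$ queries. There are $\mathcal O(1+\kappa N/R_d)$ periods. ∎

## F The Proof of Theorem 4

### F.1 The Upper Bound

Marginals of log-concave functions are log-concave [25]. Applying this to $U-\mu\|x\|^2/2$ shows that $F$ is $\mu$-strongly convex. If $(x^\circ,y^\circ)$ minimizes $U$, Lemma 1 gives $\|\nabla F(x^\circ)\|\le\sqrt{\kappa d}$. The minimizer $x^*$ of $F$ therefore lies in the ball $\mathcal X$ of radius $2\kappa^{3/2}\rho$ around $x_0$.

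Put $\varepsilon'=\varepsilon/(4\kappa^2)$. For any $x\in\mathcal X$, we have $\|y_0-y^*(x)\|\le4\kappa^{5/2}\rho$. So $\mathcal O(\kappa\log(2\kappa))$ gradient steps from $y_0$ find a point within $\sqrt d+\varepsilon'$ of $y^*(x)$.

Let $v$ be the first estimate of a period in the algorithm of Theorem 3, run at $x$ with accuracy $\varepsilon'$. Then $\mathbb E\|v-\nabla F(x)\|\le\varepsilon'/3$. Its cost is $\mathcal O(R_d^2)$ times a polynomial in $\kappa$ and $\log(e\kappa R)$.

Iterate $x_{k+1}=\Pi_{\mathcal X}(x_k-v_k/L)$, where $\Pi_{\mathcal X}$ is the projection and each $v_k$ is a fresh estimate. Then

$$
\mathbb E\|x_{k+1}-x^*\|\le\Big(1-\frac1{\kappa L}\Big)\mathbb E\|x_k-x^*\|+\frac{\varepsilon}{12\kappa^2L}.
$$

The fixed point of this recursion is $\varepsilon/(2L)$. After $\mathcal O(\kappa^2\log(e\kappa R))$ steps, we have $\mathbb E\|\nabla F(x_k)\|\le L\,\mathbb E\|x_k-x^*\|\le\varepsilon$.

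### F.2 The Lower Bound

Choose $r,k,X,\beta$ as in Appendix D.4, but with $\Lambda=\log(eR)$. If $X^{k/(k+2)}<128$, then (6) shows that the claimed bound is zero for small $c$. Otherwise, use a single link $(b,S)$, replace $\gamma_1$ by $1$, and take

$$
U(x,y)=\frac38\big(\|x\|^2+\|y\|^2\big)-\sum_{i=1}^m\log(1+AP_i).
$$

The proof of Lemma 8 shows that the Hessian lies between $I/2$ and $I$. Since $\nu$ is even, $B$ vanishes near the origin. Hence the initial point $(0,0)$ minimizes $U$. Integrating over $y$ gives

$$
F(x)=\text{const}+\frac38\|x\|^2-\sum_i\log(1+\iota\bar P_i).
$$

Recall that $\iota\omega^2\le1$ and $|\iota\bar P_i|\le1/2$. Every coordinate with $b_ax_a\le0$ therefore satisfies

$$
\Big|\frac{\partial F}{\partial x_a}\Big|\ge\frac23\iota\omega\big(|z_a|+\operatorname{sech}^2z_a\big)\ge\frac23\iota\omega .
$$

A query to $U$ reads at most one entry of each table. An algorithm with at most $n_0$ queries is thus a player in Lemma 10, whose last named vector is $\operatorname{sign}(\hat x)\in\{\pm1\}^M$. With probability at least $31/32$, more than $0.45M$ of these signs disagree with $b$. In that event,

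$$
\|\nabla F(\hat x)\|\ge\tfrac23\sqrt{0.45}\;\iota\omega\sqrt M\ge2\varepsilon .
$$

So more than $n_0$ queries are necessary, and $n_0=\Omega(R_d^2/\Lambda^5)$ by (6). ∎
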